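# Minimax Rates for Main Effects in Functional Linear Models with Rough and Possibly Weak Single-Index Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the main effects can be estimated in the model of Li, Wang and Carroll (2010), where an unknown combination of features of a curve interacts with an unknown function of a single index. We take the identity link, at least two features and two covariates, and sub-Gaussian errors of unspecified variance. The regressors are bounded, and their unknown density is subject only to upper and lower bounds. The interaction function is Hölder of order $s\le 1$ and may be arbitrarily small.

Let $\rho=\min[1/2,\max\{s,2s/(4s+1)\}]$. Up to factors $n^{o(1)}$, the minimax rate is $n^{-\rho}$ for the main effect of the curve and $n^{-(1+2\rho)/4}$ for the main effects of the covariates. Uniform root-$n$ estimation is possible if $s>1/2$ and impossible if $s<1/2$. The lower bounds hold for binary responses even when the index is known, and for standard normal errors when $s\ge1/4$. Weak interactions are the hardest case: if $s<1/2$ and the interaction function varies by a fixed amount on a central interval, the covariate effects can be estimated at the strictly faster rate $n^{-(1+s)/3+o(1)}$. The results also hold for estimated principal components, provided that the curves are bounded and fully observed and the eigenvalues are separated.

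**Keywords:** Functional data analysis; Interactions; Minimax lower bounds; Principal components; Single index models; Weak identification

## 1 Introduction

This paper concerns the regression of a scalar response on a curve, a covariate vector $Z$, and their interaction. Li, Wang and Carroll (2010) reduce the curve to a vector $\xi$ of features and represent the interaction by $S(\theta^TZ)\,\alpha_2^T\xi$. The function $S$, the index $\theta$ and the loading $\alpha_2$ are all unknown. They obtain root-$n$ estimators at a fixed distribution for which $S$ and several conditional moments of the design are twice differentiable. Related results for smooth models are due to Fan and Huang (2005) and Xia and Härdle (2006).

We ask how far these conditions can be relaxed if the main effects are to be estimated uniformly well. The product form creates a special difficulty. When $S$ is small, the loading is weakly identified in the sense of Andrews and Cheng (2012). An interaction can then be large enough to bias the main effects, yet too small to reveal which feature is responsible. Borderline interactions are of practical concern: the one in the data of Li et al. (2010) has a $p$-value of 0.044.

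Semiparametric estimation at low smoothness has been studied by Robins et al. (2008, 2009) and, for partially linear models, by Wang, Brown and Cai (2011). Shen et al. (2020) treat variance estimation by close pairs of observations. Aronow and Lopatto (2026) use moment matching to obtain lower bounds for variance estimation under rough designs. In those problems the nuisance function enters the regression in a known way. We know of no minimax theory for main effects when it multiplies an unknown combination of regressors.

For the identity link, under conditions (C1)–(C3) below, we obtain the following exponents. An entry $r$ stands for the rate $n^{-r+o(1)}$.

| | $0<s\le1/4$ | $1/4\le s<1/2$ | $1/2\le s\le 1$ |
|---|---|---|---|
| Curve effect $\alpha_1$, minimax | $2s/(4s+1)$ | $s$ | $1/2$ |
| Covariate effects $\beta$, minimax | $(8s+1)/(16s+4)$ | $(1+2s)/4$ | $1/2$ |
| $\beta$ with a strong interaction, attainable | $(1+s)/3$ | $(1+s)/3$ | $1/2$ |

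Our estimators build on several earlier ideas:

- identification on thin sets (Khan and Tamer, 2010; Graham and Powell, 2012);
- weights chosen to control worst-case bias (Hirshberg and Wager, 2021);
- comparison of candidate models in pairs (Cai and Low, 2004; Goldenshluger and Lepski, 2009), including the convolution of kernels used in the latter paper.

Section 2 defines the model. Section 3 treats fixed basis functions, and Section 4 treats principal components. Section 5 contains final remarks. All proofs are in the Appendix.

## 2 Model and Data Structure

We observe $n$ independent copies of $(Y,X,Z)$, where $X$ is a curve and $Z\in\mathbb R^d$. For orthonormal functions $\psi_1,\dots,\psi_p$, let $\xi_j=\int\psi_j(X-EX)$. Throughout, $p,d\ge2$ are fixed. Writing $x=(\xi,z)$, the model is

$$Y=\eta(\xi,Z)+\varepsilon,\qquad \eta(x)=\beta^T(1,z^T)^T+\alpha_1^T\xi+S(\theta^Tz)\,\alpha_2^T\xi. \tag{1}$$

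The main effects are $\beta$ and $\alpha_1$. The constraint $ES(\theta^TZ)=0$ makes $\alpha_1$ the average slope in $\xi$. Both main effects remain identified when $S=0$, although $\theta$ and $\alpha_2$ do not. We measure the strength of the interaction by

$$a=\{ES^2(\theta^TZ)\}^{1/2}.$$

## 3 Main Effects With Fixed Basis Functions

In this section the scores $\xi_i$ are observed.

### 3.1 Estimation on Thin Sets

We first describe the method informally. The interaction vanishes on the hyperplane $\alpha_2^T\xi=0$, so observations near it are informative about $\beta$ however rough $S$ is.

If two loadings are both plausible, we must stay near both hyperplanes. A neighborhood of width $h$ then holds about $nh^2$ observations and has bias $ah$. The best width gives error $(a^2/n)^{1/4}$. It turns out that a rough interaction can conceal its loading up to strength $a\approx n^{-\rho}$, which explains the exponent $(1+2\rho)/4$.

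For $s<1/2$ the procedure has up to three stages, run on separate parts of the sample.

**Stage 1 (Initial estimator).** For each pair of candidates for $(\theta,\alpha_2)$, estimate $\beta$ near the two hyperplanes. Use the other observations to cancel the remaining interaction along both indices. Select the candidate whose pairwise estimates agree best. This estimator has the optimal exponent for $s\ge1/4$.

**Stage 2 (Strength and loading).** For $s<1/4$, estimate $a$ and $\alpha_2$ from covariances between responses with nearly equal index values.

**Stage 3 (Refined estimator).** Repeat Stage 1 over the loadings that remain plausible, with widths adapted to the estimated strength.

The estimator of $\alpha_1$ uses Stage 2 when $s<1/4$, and a weighted average of the responses otherwise. For $s\ge1/2$, weighted averages suffice for both main effects.

### 3.2 Asymptotic Theory

Fix $s\in(0,1]$ and a constant $M$ that is sufficiently large in terms of $p$ and $d$.

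**Assumption (C1).** We have $|Z|\le1$ and $|\xi|\le M$. The pair $(\xi,Z)$ has a density $f\le M$, and $f\ge1/M$ on $\{|\xi|\le1,|z|\le1\}$.

**Assumption (C2).** We have $|\beta|,|\alpha_1|\le M$ and $|\theta|=|\alpha_2|=1$. On $[-1,1]$, $|S|\le M$ and $|S(y)-S(y')|\le M|y-y'|^s$. Also $ES(\theta^TZ)=0$.

**Assumption (C3).** We have $E(\varepsilon\mid X,Z)=0$ and $E(e^{\lambda\varepsilon}\mid X,Z)\le e^{M\lambda^2}$ for all real $\lambda$.

Let $\mathcal P_s$ be the resulting class of distributions, and put

$$\rho=\min\Big\{\frac12,\ \max\Big(s,\frac{2s}{4s+1}\Big)\Big\},\qquad \rho_\beta=\frac{1+2\rho}4 .$$

Estimators may depend on $s$, $M$ and the number $\gamma$ below, but not on $f$.

**THEOREM 1** *(Upper bounds). For every $\gamma>0$ there are estimators such that, with probability tending to one uniformly over $\mathcal P_s$,*

$$|\hat\alpha_1-\alpha_1|\le n^{-\rho+\gamma},\qquad|\hat\beta-\beta|\le n^{-\rho_\beta+\gamma}.$$

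*If $s>1/2$, both errors are $O_p(n^{-1/2})$ uniformly over $\mathcal P_s$.*

**THEOREM 2** *(Lower bounds). For every $\gamma>0$,*

$$\liminf_{n}\inf_{\hat\alpha_1}\sup_{\mathcal P_s}P(|\hat\alpha_1-\alpha_1|>n^{-\rho-\gamma})\ge\tfrac12,\qquad 
\liminf_{n}\inf_{\hat\beta}\sup_{\mathcal P_s}P(|\hat\beta-\beta|>n^{-\rho_\beta-\gamma})\ge\tfrac12 .$$

*Both bounds hold in the subclass where $\theta$ is known and $Y\in\{-1,1\}$. If $s\ge1/4$, they also hold in the subclass where $\theta$ is known and $\varepsilon$ is standard normal and independent of $(X,Z)$.*

**THEOREM 3** *(Strong interactions). Let $s<1/2$. Restrict $\mathcal P_s$ by assuming either that $\alpha_2$ is known, or that $\max S-\min S\ge1/M$ on $[-1/2,1/2]$. For every $\gamma>0$ there are estimators such that, with probability tending to one uniformly over the restricted class,*

$$|\hat\alpha_1-\alpha_1|\le n^{-1/3+\gamma},\qquad|\hat\beta-\beta|\le n^{-(1+s)/3+\gamma}.$$

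**Remarks:**

1. For root-$n$ estimation of the main effects under (C1)–(C3), any Hölder exponent above $1/2$ can replace the two derivatives in Li et al. (2010). No smoothness of the design and no lower bound on the interaction are needed. The value $1/2$ cannot be lowered.

2. We have $(1+s)/3>\rho_\beta$ for every $s<1/2$. Knowing the loading therefore improves the rate for $\beta$ by a power of $n$, as does having a strong interaction. Knowing the index does not.

3. The two main effects behave differently. As $s\downarrow0$, the exponent for $\alpha_1$ tends to zero, while that for $\beta$ tends to $1/4$.

4. A response in $\{-1,1\}$ with mean $\mu$ has variance $1-\mu^2$. The examples in Theorem 2 thus obey the mean and variance structure of Li et al. (2010).

## 4 Main Effects With Principal Components

Now suppose that the mean curve and the basis functions are unknown.

**Assumption (C4).** The curves are fully observed and $\|X\|_{L^2}\le M$. The $\psi_j$ are the leading eigenfunctions of the covariance operator. Its eigenvalues satisfy $\omega_j-\omega_{j+1}\ge1/M$ for $j\le p$.

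As usual, the signs of the estimated eigenfunctions are taken to agree with those of the $\psi_j$. This convention does not affect $\beta$.

**THEOREM 4.** *Theorems 1–3 remain true when (C4) is added and only the $(Y_i,X_i,Z_i)$ are observed.*

Li et al. (2010) found that estimating the components inflates the asymptotic variance of their estimator. Theorem 4 shows that, under (C4), it leaves the minimax exponents unchanged.

## 5 Conclusions

We have found the minimax exponents for both main effects in model (1) under (C1)–(C3), for every $s\in(0,1]$. Below $s=1/2$, the least favorable examples have interactions that shrink to zero and conceal the feature on which they act.

Several questions remain open. We have not determined the factors $n^{o(1)}$, and we do not claim that Theorem 3 is optimal. We have not treated nonlinear links or sparsely observed curves. If the error variance is known to be constant and $s<1/4$, Theorem 1 still applies but may be improvable, since squared responses then carry information about the loading.

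## Appendix: Proofs

### A.1 Conventions

Write $L=\log n$, and fix $\kappa>0$ small in terms of $\gamma$ and $s$. Constants $c,C$ depend only on $(s,M,p,d,\kappa)$. We write "whp" for an event of probability $1-O(n^{-r})$ for every $r$, uniformly over the class. Polynomially many such events hold simultaneously whp.

Let $\mathcal F$ consist of the functions (1) that satisfy (C2) apart from the centering. Its metric entropy in the supremum norm at radius $y$ is at most $Cy^{-1/s}$.

The density $f_Z$ of $Z$ is bounded above and below on the unit ball. Hence, if $Z^\circ$ is uniform on that ball and $|u|=1$,

$$ca^2\le \operatorname{var}S(u^TZ^\circ)\le ES^2(u^TZ^\circ)\le Ca^2. \tag{2}$$

In A.3–A.5 and A.7 we have $s<1/2$, and we allow the more general model

$$Y_i=\eta(x_i)+e_i+\varepsilon_i,\qquad|e_i|\le CLn^{-1/2}, \tag{3}$$

where the observations are i.i.d. and (C3) holds given $(x_i,e_i)$. Fix grids of mesh $n^{-1/s}$ and polynomial size on the two unit spheres. Rounding $\theta$ and $\alpha_2$ changes $\eta$ by $O(1/n)$, which (3) absorbs. In those subsections we therefore take both to be grid points.

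### A.2 Weighted Averages

Let $r_n$ equal $n^{-s}$, $Ln^{-1/2}$ or $n^{-1/2}$ according as $s<1/2$, $s=1/2$ or $s>1/2$. We show that both main effects can be estimated with error $O_p(r_n)$.

Put $\omega(\xi)=c_p\,\xi\,1(|\xi|\le1)$, with $c_p$ chosen so that $\int\omega(\xi)\xi^Td\xi=I$. For $\eta\in\mathcal F$, let $\alpha_\eta(z)$ be its gradient in $\xi$. The vectors $w_i=\omega(\xi_i)f_Z(Z_i)/f(x_i)$ are bounded by a known constant, and $E\{w_i\eta(x_i)\mid Z_i\}=\alpha_\eta(Z_i)$. Dudley's entropy bound gives

$$E\sup_{\eta\in\mathcal F}\Big|\frac1n\sum_i\{w_i\eta(x_i)-\alpha_\eta(Z_i)\}\Big|\le C\inf_{0<t<1}\Big(t+n^{-1/2}\int_t^1y^{-1/(2s)}dy\Big)\le Cr_n .$$

Let $(\hat w_i)$ minimize this supremum among weights obeying the same bound. These weights depend only on the regressors, so $n^{-1}\sum\hat w_i\varepsilon_i=O_p(n^{-1/2})$. Therefore

$$n^{-1}\sum\hat w_iY_i=n^{-1}\sum\alpha_\eta(Z_i)+O_p(r_n)=\alpha_1+O_p(r_n).$$

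Each coordinate of $\beta$ equals $\int\psi\eta$, where $\psi$ is a multiple of $1$ or of a coordinate of $z$, restricted to $\{|\xi|\le1,|z|\le1\}$. The same argument applies with $w_i=\psi(x_i)/f(x_i)$.

### A.3 Weights on Thin Sets

Fix orthonormal $v_1,v_2\in\mathbb R^p$, unit vectors $u,u'\in\mathbb R^d$, widths $0<h_1\le h_2\le1$, and $j\in\{0,1,2\}$. Put $h_0=0$ and $\sigma=(nh_1h_2)^{-1/2}$. Let $\Pi$ project onto the span of $v_1,\dots,v_j$, and let

$$T=\{x:\ |v_1^T\xi|\le h_1,\ |v_2^T\xi|\le h_2,\ |\xi|\le1,\ |z|\le1/2\}.$$

Let $\psi$ be supported on $T$, with $|\psi|\le C/(h_1h_2)$ and $\int\psi(\xi,z)\Pi\xi\,d\xi=0$ for every $z$.

**LEMMA 1.** *There are an index set $I_0$ and numbers $W_i\ge0$, computable from the regressors, such that $W_i=0$ when $i\in I_0$ and $x_i\notin T$, and*

$$E\sum_{i\in I_0}W_i|S(\theta^TZ_i)|\le Ca,\qquad E\sum_{i\notin I_0}W_i|S(\theta^TZ_i)|\le Cah_j. \tag{4}$$

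*With probability at least $0.9$, there exist weights satisfying the following conditions.*

- *(W1) $|w_i|\le CW_i$ and $\sum w_i^2\le C\sigma^2$.*
- *(W2) $|\sum w_i(1,x_i)-\int\psi(x)(1,x)dx|\le C\sigma$.*
- *(W3) $|\sum w_ig(Z_i)\Pi\xi_i|\le C(\sigma+h_jn^{-s+\kappa/2})$ whenever $g(z)$ equals $\tilde S(u^Tz)$ or $\tilde S(u'^Tz)$, and $\tilde S$ obeys the supremum and Hölder bounds in (C2).*

*Proof.* Put $q=\lceil1/\kappa\rceil$ and $\zeta=n^{-1+\kappa}$. Let $K_u$ be the uniform density on $\{|z|\le1/(4q+4),\,|u^Tz|\le\zeta\}$, and set

$$K=K_u+K_{u'}-K_u*K_{u'}.$$

This kernel is even, with $\int K=1$, $\|K\|_1\le3$ and $\|K\|_2^2\le C/\zeta$. Extend $\tilde S$ by constants beyond $[-1,1]$. Since $\delta_0-K=(\delta_0-K_u)*(\delta_0-K_{u'})$, every $g$ in (W3) satisfies

$$\|g-K*g\|_\infty\le2M\zeta^s. \tag{5}$$

Take disjoint index sets $I_0,\dots,I_q$ of size $n'=\lfloor n/(q+1)\rfloor$, and give unused observations weight zero. Define weights and vector measures recursively. For $i\in I_0$, let

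$$w_i=\frac{\psi(x_i)}{n'f(x_i)},\qquad \nu_0=\sum_{i\in I_0}w_i\Pi\xi_i\,\delta_{Z_i}.$$

For $l\ge1$, let $\phi_l=K*\nu_{l-1}$. For $i\in I_l$, let

$$w_i=-\frac{\omega(\xi_i)^T\phi_l(Z_i)}{n'f(x_i)},\qquad\nu_l=\phi_l\,dz+\sum_{i\in I_l}w_i\Pi\xi_i\,\delta_{Z_i}.$$

The functions $\phi_1,\dots,\phi_{q+1}$ are supported in the unit ball. Each $\nu_l$ has mean zero given the earlier groups. Consequently

$$E\|\phi_{l+1}\|_2^2\le \frac C\zeta E\sum_{I_l}w_i^2,\qquad E\sum_{I_{l+1}}w_i^2\le \frac CnE\|\phi_{l+1}\|_2^2 .$$

Starting from $E\sum_{I_0}w_i^2\le C\sigma^2$, we obtain $E\sum_{I_l}w_i^2\le C\sigma^2n^{-l\kappa}$ and $E\|\phi_{q+1}\|_2^2\le C\sigma^2$.

Since $|\Pi\xi|\le2h_j$ on $T$, induction on $l$ also gives

$$E\|\nu_l\|_{TV}\le Ch_j,\qquad E\sum_{i\notin I_0}|w_i|\le Ch_j. \tag{6}$$

The definitions telescope:

$$\sum_iw_ig(Z_i)\Pi\xi_i=\sum_{l=0}^q\nu_l(g-K*g)+\int\phi_{q+1}g .$$

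By (5) and (6), the supremum over $g$ in (W3) satisfies the stated bound in expectation.

For (W2), the sum over $I_0$ has the required mean and has variance at most $C\sigma^2$. The sum over $I_l$, $l\ge1$, differs from its conditional mean by $O(\sigma)$ in $L^2$. That mean vanishes except in the $\xi$ coordinates, where it equals $-\int\phi_l=-\nu_{l-1}(1)$. This is also $O(\sigma)$ in $L^2$.

Finally, let $W_i=\sigma^21_T(x_i)$ on $I_0$ and $W_i=\Phi_l(Z_i)/n$ on $I_l$, where

$$\Phi_1=h_j\sum_{I_0}W_i|K|(\cdot-Z_i),\qquad\Phi_{l+1}=|K|*\Phi_l+\sum_{I_l}W_i|K|(\cdot-Z_i).$$

Induction gives $|\phi_l|\le C\Phi_l$, $|w_i|\le CW_i$ and $\sup_zE\Phi_l(z)\le Ch_j$. The last bound, together with $f\le M$ and (2), gives (4). Markov's inequality completes the proof. ∎

Conditions (W1)–(W3) do not involve $f$. Weights satisfying them can thus be selected from the regressors alone whenever they exist.

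**LEMMA 2.** *There is an estimator, depending on $(v_1,v_2,u,u',h_1,h_2,j)$, with the following property. If $\theta\in\{u,u'\}$ and $\alpha_2=c_1v_1+c_2v_2$, then whp*

$$|\hat\beta-\beta|\le n^\kappa\Big(\sigma+h_jn^{-s}+a\sum_{l>j}|c_l|h_l\Big).$$

*Proof.* Fix a coordinate of $\beta$. Take $\psi$ to be a multiple of $1_T$ or of $z_r1_T$, so that $\int\psi\eta$ is that coordinate. Choose weights satisfying (W1)–(W3), or zero weights if there are none, and form $\sum w_iY_i$.

When the weights exist, the error has four parts.

- By (W2), the affine part of $\eta$ contributes $O(\sigma)$.
- By (W1), the $e_i$ and $\varepsilon_i$ contribute $O_p(L\sigma)$.
- The term $S(\theta^TZ_i)\alpha_2^T\Pi\xi_i$ is controlled by (W3).
- The factor $|\alpha_2^T(I-\Pi)\xi|$ is at most $\sum_{l>j}|c_l|h_l$ on $T$, and at most $M\sum_{l>j}|c_l|$ everywhere. By (4) and $h_j\le h_l$ for $l>j$, the rest of the interaction contributes $O_p(a\sum_{l>j}|c_l|h_l)$.

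With a large constant, the resulting bound holds with probability at least $3/4$. Repeat the construction on $\lceil L^2\rceil$ disjoint blocks and take the median. The bound then holds whp, and $n^\kappa$ absorbs the logarithmic losses. ∎

**Selection.** Take a set of grid candidates $\mathfrak c=(u,\alpha)$ that contains the truth $\mathfrak c_0$. For each unordered pair $\{\mathfrak c,\mathfrak c'\}$, including $\mathfrak c=\mathfrak c'$, compute $\hat\beta_{\mathfrak c\mathfrak c'}$ from Lemma 2. Use the two indices as $u,u'$, one loading as $v_1$, and any $v_2$ for which both loadings lie in the span of $v_1,v_2$.

Choose $\hat{\mathfrak c}$ to minimize the diameter of $\{\hat\beta_{\mathfrak c\mathfrak c'}\}_{\mathfrak c'}$, and report $\hat\beta_{\hat{\mathfrak c}\hat{\mathfrak c}}$. If every $\hat\beta_{\mathfrak c_0\mathfrak c'}$ is within $\delta$ of $\beta$, the minimal diameter is at most $2\delta$. Comparison with $\hat\beta_{\hat{\mathfrak c}\mathfrak c_0}$ shows that the reported error is at most $3\delta$.

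Apply this rule to all grid candidates, with $j=2$ and $h_1=h_2=n^{-(1-2s)/4}$. We obtain the Stage 1 estimator $\tilde\beta$, and whp

$$|\tilde\beta-\beta|\le Cn^{-(1+2s)/4+\kappa}. \tag{7}$$

### A.4 The Strength and the Loading

Let $s<1/4$. Take $\kappa$ so small that $b_*=n^{-\rho+\kappa}\le n^{-s}$ and the bound (7) is $o(n^{-1/4})$. A *level* is a number $b=2^ib_*\le M$ with $i\ge0$ an integer. Define

$$\bar b=\min(b,n^{-s}),\qquad t(b)=\frac{b_*^2}{b\bar b}\le1,\qquad k(b)=\lceil(L/\bar b)^{1/s}\rceil\ge n .$$

We have $\rho(4+1/s)=2$ and $2\rho-s\le1/4$. Hence, for large $n$,

$$\frac{n^2b^4t(b)^3}{k(b)}\ge cL^{-1/s}n^2b_*^{4+1/s}\ge n^\kappa,\qquad b\,t(b)\ge n^{-1/4+2\kappa}. \tag{8}$$

**LEMMA 3.** *There are an estimated level $\hat b$ and an estimated unit vector $\hat\alpha$ such that whp*

$$a\le C\hat b,\qquad\sin\angle(\hat\alpha,\alpha_2)\le Ct(\hat b).$$

*Proof.* **Step 1: the statistics.** From fresh observations extract two independent samples of Poisson size with mean $n/10$. Enough observations are available whp. Put $R_i=Y_i-\tilde\beta^T(1,Z_i^T)^T$.

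For a unit vector $\alpha$, let $P_\alpha=I-\alpha\alpha^T$. For $|y|=1/2$ and a small constant $\lambda$, define

$$A(y,\alpha,t)=y+\lambda\{\xi:\ |P_\alpha\xi|^2+(\alpha^T\xi)^2/t^2\le1\}.$$

When $t=1$ this is a ball, which we denote by $A(y)$.

Fix a level $b$, a value $t\in\{t(b),1\}$, sets $A=A(y,\alpha,t)$ and $A'=A(y')$, and a grid direction $u$. Cut the unit $z$-ball into $k=k(b)$ slabs of equal volume, perpendicular to $u$. A slab supplies a pair if it contains exactly one point of the first sample with $\xi\in A$, and exactly one point of the second with $\xi'\in A'$.

Let $R,R'$ be the two vectors of residuals, indexed by these pairs. Let $H$ project onto the columns $(1,\xi^T,\xi'^T)$. Define

$$\mu=n^2|A||A'|/k,\qquad\langle g,g'\rangle=g^Tg'/\mu,\qquad\Gamma=\langle R,(I-H)R'\rangle ,$$

and write $\|\cdot\|$ for the corresponding norm. Only polynomially many such statistics will be used.

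**Step 2: concentration.** Fix a constant $K_0$ and consider levels $b\ge a/K_0$. The constants $c,C$ in this step do not depend on $K_0$ or $\lambda$, although the $o(\cdot)$ terms may.

Let $\mathbb Q$ be the following law. Choose a slab uniformly, choose $z,z'$ independently and uniformly in it, and independently choose $\xi,\xi'$ uniformly in $A,A'$.

Different slabs contribute independently. By (C1) and $k\ge n$, the mean measure of the pairs lies between $c\mu\mathbb Q$ and $C\mu\mathbb Q$. Bernstein's inequality shows that whp the sum over pairs of a fixed bounded $g\ge0$ is at most $C(\mu\mathbb Qg+L^2)$.

Write $\mathbf S,\mathbf S'$ for the vectors of values $S(\theta^Tz)$ and $S(\theta^Tz')$. By (2) and (8), whp there are at most $C\mu$ pairs, and

$$\|\mathbf S\|^2+\|\mathbf S'\|^2\le Ca^2+o(b^2).$$

Let $\varphi,\varphi'$ be the vectors of interaction terms. The projection removes $\alpha_1^T\xi$ and $\alpha_1^T\xi'$ exactly. The $e_i$ and the error in $\tilde\beta$ change $\Gamma$ by $O(bn^{-1/4}+n^{-1/2})$. Conditional sub-Gaussian bounds show that the terms containing $\varepsilon$ or $\varepsilon'$ are $O(L^2\mu^{-1/2})$ whp. By (8),

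$$\Gamma=\langle\varphi,(I-H)\varphi'\rangle+o(b^2t).$$

In particular,

$$|\Gamma|\le C\{a^2+o(b^2)\}\sup_A|\alpha_2^T\xi|+o(b^2t). \tag{9}$$

Now suppose also that $b\le K_0a$ and $u=\theta$. The average slab width is $2/k$, so Jensen's inequality gives

$$\mathbb Q\{S(\theta^Tz)-S(\theta^Tz')\}^2\le Ck^{-2s}=o(b^2).$$

Thus $\|\mathbf S-\mathbf S'\|=o(a)$ whp.

Consider the vector consisting of $1$, the vectors $\xi,\xi'$ standardized under $\mathbb Q$, and $S(\theta^Tz)/a$. Its squared norm is at most $C/a^2$. By independence and (2), its second moment matrix under $\mathbb Q$ is at least $cI$.

We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $r\times r$ matrices have norms at most $B$, and their sum has mean at least $mI$, then the sum is at least $mI/2$ except with probability $re^{-m/(8B)}$. Since $\mu a^2$ grows as a power of $n$, this gives $\|(I-H)\mathbf S\|^2\ge ca^2$ whp.

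Suppose finally that $\alpha_2^T\xi$ is within a factor $1\pm4\lambda$ of a number $v>0$ on $A$, and of a number $v'>0$ on $A'$. Then $\varphi/v$ and $\varphi'/v'$ are both within $C\lambda a+o(a)$ of $\mathbf S$. For a sufficiently small fixed $\lambda$, we obtain

$$\Gamma\ge c\,vv'a^2-o(b^2t). \tag{10}$$

**Step 3: the strength.** At each level, maximize $|\Gamma|$ over $u$ and over $A=A'=A(y)$ with $2y$ on the grid. Let $\hat b$ be the largest level at which this maximum is at least $b^2$. If there is none, let $\hat b=b_*$.

By (9), no level above a large multiple of $a$ qualifies. By (10) with $y=\alpha_2/2$, any level in $[c'a/2,c'a]$ qualifies, for a small constant $c'$. Such a level exists if $a\ge b_*/c'$. Hence $\hat b\asymp\max(a,b_*)$.

**Step 4: the loading.** Work at level $\hat b$, with $t=t(\hat b)$. For each grid vector $\alpha$, maximize $|\Gamma|$ over $u$ and over grid vectors $\alpha'\ne\pm\alpha$, taking

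$$A=A\Big(\frac{P_\alpha\alpha'}{2|P_\alpha\alpha'|},\alpha,t\Big),\qquad A'=A(\alpha'/2).$$

Let $\hat\alpha$ minimize this maximum.

If $a<b_*/c'$, then $t\ge c$ and there is nothing to prove. Otherwise $a\asymp\hat b$. At $\alpha=\alpha_2$, (9) bounds the maximum by $C\hat b^2t$.

If instead $\tau=|P_\alpha\alpha_2|\ge t$, take $\alpha'=\alpha_2$ and $u=\theta$. Then $|\alpha_2^T\xi-\tau/2|\le2\lambda\tau$ on $A$, and (10) gives $\Gamma\ge c\tau\hat b^2-o(\hat b^2t)$. The minimizer therefore has $\tau\le Ct$. ∎

### A.5 Proof of Theorem 1

**LEMMA 4.** *Let $\tilde\beta$ and a unit vector $\hat\alpha$ be independent of the sample, with $|\tilde\beta-\beta|+a\sin\angle(\hat\alpha,\alpha_2)\le\delta$. Then $\alpha_1$ can be estimated with error $O_p\{L(\delta+n^{-1/3})\}$.*

*Proof.* Changing the signs of $S$ and $\alpha_2$ if necessary, we have $a|\alpha_2-\hat\alpha|\le2\delta$. Put $h=n^{-1/3}$, $P=P_{\hat\alpha}$, $V_i=\hat\alpha^T\xi_i$ and $S_i=S(\theta^TZ_i)$. The residuals from $\tilde\beta$ satisfy

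$$R_i=(P\alpha_1)^T\xi_i+(\hat\alpha^T\alpha_1+S_i)V_i+S_i(\alpha_2-\hat\alpha)^T\xi_i+O(\delta+h)+\varepsilon_i .$$

Regress $R_i$ on $P\xi_i$ among the observations with $|V_i|\le h$. By (C1), the Gram matrix is at least $cnhP$ with probability tending to one, and $E\sum|S_i|1(|V_i|\le h)\le Cnha$. The resulting estimate $\hat\alpha_\perp$ of $P\alpha_1$ has error $O_p(\delta+h)$.

Next form

$$n^{-1}\sum_i(R_i-\hat\alpha_\perp^T\xi_i)V_i^{-1}1(|V_i|>h).$$

The upper bound on $f$ gives

$$E(|V_i|^{-1};|V_i|>h)\le CL,\quad E(|S_i||V_i|^{-1};|V_i|>h)\le CaL,\quad E(V_i^{-2};|V_i|>h)\le C/h .$$

Since $S$ is centered, the average equals $\hat\alpha^T\alpha_1+O_p\{L(\delta+h)\}$. Combine the two components. ∎

Subsection A.2 proves Theorem 1 for $s\ge1/2$. For $1/4\le s<1/2$, use A.2 for $\alpha_1$ and (7) for $\beta$.

Let $s<1/4$. Condition on the first two stages, and write $b=\hat b$ and $t=t(b)$. Since $bt\le b_*$ and $n^{-1/4}\le b_*$, Lemmas 3 and 4 give error $O_p(Lb_*)$ for $\alpha_1$.

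For $\beta$, retain the candidates whose loading satisfies the angle bound in Lemma 3. In any pair containing the truth, $|c_2|\le Ct$. Put

$$\delta=(b_*^2/n)^{1/4},\qquad h_1=\delta/\bar b,\qquad h_2=\delta/(bt).$$

Then $h_1\le h_2$ because $\bar b\ge b_*$, and $h_2\le1$ by (8). Also $nh_1h_2=n\delta^2/b_*^2=\delta^{-2}$, so $\sigma=\delta$.

If $b\le n^{-s}$, use $j=0$. The bias terms in Lemma 2 are at most $Cb(h_1+th_2)\le C\delta$. Otherwise use $j=1$, and they are at most $h_1n^{-s}+Cbth_2\le C\delta$. The selection rule gives error at most $Cn^\kappa\delta=Cn^{-\rho_\beta+3\kappa/2}$ whp. ∎

### A.6 Proof of Theorem 2

For $s\ge1/2$, compare two models with $S=0$ whose coefficients differ by $3n^{-1/2-\gamma}$. Their total variation distance tends to zero, which proves the claim.

Now let $s<1/2$. Take $\theta=(1,0,\dots,0)^T$ and $X=\sum_{r\le p}\xi_r\psi_r$. Let $f_0$ be the uniform density on the product of the unit $z$-ball and $\prod_r[-B_r,B_r]$, where $B_r=2^{p-r}$. Put

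$$k_0=n^{\rho/s+\kappa}\ge n^{1+\kappa},\qquad A_0=n^{-\rho-\kappa},\qquad q=\lceil2/\kappa\rceil .$$

**Step 1: the priors.** Let $\lambda>0$ be a small constant, and let $U$ be uniform on $q$ distinct points of $[1,1+\lambda]$. A Vandermonde system gives a function $\chi$ with

$$E\{\chi(U)U\}=EU,\qquad E\{\chi(U)U^r\}=0\quad(2\le r\le q). \tag{11}$$

A *layer* consists of a partition of the $z_1$-axis into cells of length $1/k$, an amplitude $A$, and two functions $g_0,g_1$ bounded by one. We require $k\ge k_0$ and $Ak^s\le A_0k_0^s$.

Each cell receives an independent copy of $U$ and independent uniform signs $V_0,V_1$. On a cell with left endpoint $y$, put $G(z_1)=\sin^2\{\pi k(z_1-y)\}$. The layer defines a density factor and two functions of $z_1$ on that cell:

$$U\{1+\lambda V_0g_0(x)+\lambda V_1g_1(x)\},\qquad A\lambda^{-1}V_j\chi(U)G(z_1)\quad(j=0,1).$$

We use a bounded number of independent layers. Let $F$ be the product of their density factors, and let $S_j$ be the sum of their $j$th functions. The design density is $f=Ff_0/\int Ff_0$.

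Taking $\lambda$ small makes $f/f_0$ as close to one as we wish. Each $S_j$ is bounded by $CA_0$ and has Hölder constant at most $CA_0k_0^s=o(1)$. After the mean of $S_j$ is moved into $\alpha_1$, all the models below belong to $\mathcal P_s$.

The prior is the product law of the cell variables, reweighted in proportion to $(\int Ff_0)^n$. Both hypotheses use this prior, so they give the same law to the design. Given the design, the posterior is the product law reweighted by $\prod_iF(x_i)$. It therefore factorizes over layers and cells.

By (11), in a cell containing between $1$ and $q$ observations, the posterior mean of the layer's $j$th function is

$$\begin{cases}A\,g_j(x_i)\,G(z_1),&\text{if the cell contains only }x_i,\\[2pt] 0,&\text{if it contains at least two observations.}\end{cases} \tag{12}$$

**Step 2: the distance between the mixtures.** Join two observations if their $z_1$ values differ by at most $1/k_0$, and call the connected components clusters.

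Given the cell variables, the observations are i.i.d. with bounded density. Hence the event $\mathcal E$ that all clusters have at most $q$ points has probability at least $1-Cn(n/k_0)^q\to1$. The expected number of points in clusters of size at least two is at most $Cn^2/k_0$. Given the design, different clusters have independent responses.

Let the regression functions under the two hypotheses be $\eta_0,\eta_1$, both bounded by $CA_0$. Let $m_{ji}$ be the posterior mean of $\eta_j(x_i)$. On a cluster of size $r\le q$, binary responses have probabilities

$$2^{-r}E\Big[\prod_i\{1+y_i\eta_j(x_i)\}\,\Big|\,\text{design}\Big]=2^{-r}\Big\{1+\sum_iy_im_{ji}+O(A_0^2)1(r\ge2)\Big\}.$$

These are bounded away from zero. Squared Hellinger distance is subadditive over products. Its expectation over designs in $\mathcal E$ is therefore at most

$$C\,E\Big\{1_{\mathcal E}\sum_i(m_{0i}-m_{1i})^2\Big\}+CA_0^4n^2/k_0. \tag{13}$$

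The last term tends to zero because $\rho(4+1/s)\ge2$.

For normal errors, the density on a cluster, relative to the standard normal law, is $1+\sum y_im_{ji}+O(A_0^2e^{C|y|})$ and is at least $ce^{-|y|}$. So (13) holds with last term $CnA_0^4$. This tends to zero when $s\ge1/4$.

It remains to choose layers that separate the parameter while making the first term of (13) vanish.

**Step 3: the covariate effect.** Put

$$\delta=n^{-\rho_\beta-\kappa},\qquad h=\delta/A_0=n^{-(1-2\rho)/4},$$

so that $n\delta^2h^2=n^{-2\kappa}$. Take

$$\eta_0=S_0(z_1)\xi_1,\qquad\eta_1=\delta z_2+S_1(z_1)\xi_2 .$$

Let $t_l=hn^{l\kappa/2}$ for $l\ge0$. A bounded number of shells $\{t_l<\max(|\xi_1|,|\xi_2|)\le t_{l+1}\}$ cover the support outside the central region $\max(|\xi_1|,|\xi_2|)\le h$.

For shell $l$ use two layers whose partitions are shifted by half a cell, so that their functions $G$ sum to one. Give both layers $k_l=k_0n^{l\kappa}$ and $A_l=\delta/t_l$. Then $A_lk_l^s\le A_0k_0^s$ because $s<1/2$. On the shell set

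$$g_0=\frac{t_lz_2}{\xi_1}1(|\xi_1|\ge|\xi_2|),\qquad g_1=-\frac{t_lz_2}{\xi_2}1(|\xi_2|>|\xi_1|),$$

and set both to zero elsewhere.

On $\mathcal E$, (12) shows that only the two layers of its own shell contribute to the posterior mean at a point. Thus $|m_{0i}-m_{1i}|\le\delta$ always. The difference is zero if $x_i$ lies in shell $l$ and no other $z_1$ value is within $1/k_l$ of its own. The first term of (13) is consequently at most

$$C\delta^2\Big(nh^2+\sum_lnt_{l+1}^2\frac n{k_l}\Big)\le Cn\delta^2h^2\to0 .$$

The mixtures merge in total variation, while their coefficients of $z_2$ differ by $\delta$. This proves the bound for $\beta$.

**Step 4: the curve effect.** Use a single layer with $k=k_0$ and $A=A_0$. Take $\eta_0=S_0\xi_1$ and $\eta_1=S_1\xi_2$, with

$$g_0=c\,\xi_2^2J(\xi_1),\qquad g_1=c\,\xi_1\xi_2J(\xi_1),\qquad J(y)=1-\frac{5y^2}{3B_1^2}.$$

Since $g_0\xi_1=g_1\xi_2$, the first term of (13) is zero. The first coordinate of $\alpha_1$ equals $\int S_0f$ under hypothesis 0, and equals zero under hypothesis 1.

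Under the joint law of the prior and the design,

$$\int S_0f=\frac1n\sum_iS_0(Z_{i1})+o_p(A_0)=\frac{A_0}n\sum_iG(Z_{i1})g_0(x_i)+o_p(A_0)=A_0\int Gg_0f+o_p(A_0).$$

The first and third equalities follow from Chebyshev's inequality given the cell variables. For the second, condition on a design in $\mathcal E$. Then use independence across clusters, (12), and the fact that only $o_p(n)$ points share a cell.

Under $f_0$ we have $EJ(\xi_1)=4/9$, so $\int Gg_0f_0$ has a positive limit. For small $\lambda$, it follows that $\int S_0f\ge cA_0$ with probability tending to one. This proves the bound for $\alpha_1$.

**Step 5: the scores.** In both constructions the scores are centered and uncorrelated under every $f$.

In Step 3, integrating out the symmetric variable $z_2$ leaves a density that is even in each $\xi_r$. In Step 4, $F$ is invariant under $(\xi_1,\xi_2)\mapsto-(\xi_1,\xi_2)$ and does not involve the other scores. There $E\xi_1\xi_2=0$, because $E\{\xi_1^2J(\xi_1)\}=0$ under $f_0$.

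The variances are arbitrarily close to $B_r^2/3$. Hence the $\psi_r$ are exactly the principal components, and (C4) holds. ∎

### A.7 Proof of Theorem 3

Take $j=1$, $h_1=n^{-(1-2s)/3}$ and $h_2=1$. Then

$$\sigma=h_1n^{-s}=n^{-(1+s)/3}.$$

If $\alpha_2$ is known, apply Lemma 2 with $v_1=\alpha_2$, the selection rule over indices, and Lemma 4.

Otherwise, let $\mathcal F_1\subset\mathcal F$ be defined by the condition on $\max S-\min S$. The admissible pairs $(\theta,S)$ form a compact set, and each $S(\theta^Tz)$ is nonconstant on $|z|\le1/2$. There is therefore a finite set $\Phi$ of bounded functions on that ball, each with integral zero, such that

$$\max_{\phi\in\Phi}\Big|\int S(\theta^Tz)\phi(z)dz\Big|\ge c \tag{14}$$

for all admissible pairs.

For each grid vector $v_1$, consider the coordinates of $\beta$ and of $P_{v_1}\int\alpha_\eta\phi$. Here $\phi$ belongs to $\Phi$ or is the indicator of $|z|\le1/2$. Each such coordinate equals $\int\psi\eta$ for a function $\psi$ allowed in Lemma 1. For the second kind, take a multiple of $1_T\phi(z)(P_{v_1}\xi)_r$.

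The weights constructed in Lemma 1 also satisfy, with probability tending to one,

$$\sup_{\Delta\in\mathcal F}\Big|\sum w_i\Delta(x_i)-\int\psi\Delta\Big|\le1/L. \tag{15}$$

Indeed, the weights outside $I_0$ contribute $O_p(h_1)$ by (6). On $I_0$, symmetrization and an $L^{-2}$-net bound the expected supremum by $C(L^{-2}+\sigma L^{1/s})$.

Split the sample into $\lceil L^2\rceil$ blocks. Whp, for every grid triple $(v_1,u,u')$ and each of the functions $\psi$, some block admits weights satisfying (W1)–(W3) and (15). Fix such weights.

Choose $\hat\eta\in\mathcal F_1$, with index on the grid, such that $|\sum w_i\{Y_i-\hat\eta(x_i)\}|\le n^\kappa\sigma$ for all of them. The truth qualifies whp. Mark the parameters of $\hat\eta$ by hats, and put

$$P=P_{\alpha_2},\qquad\Lambda=|\beta-\hat\beta|+|P(\alpha_1-\hat\alpha_1)|+|P\hat\alpha_2| .$$

Then

$$\eta-\hat\eta=\alpha_2^T(\alpha_\eta-\alpha_{\hat\eta})(z)\,\alpha_2^T\xi+\Lambda\Delta\quad\text{for some }\Delta\in\mathcal F .$$

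Use the weights for $(v_1,u,u')=(\alpha_2,\theta,\hat\theta)$. The first term is controlled by (W3) and integrates to zero against $\psi$. Thus (15) gives

$$\max_\psi\Big|\int\psi(\eta-\hat\eta)\Big|\le Cn^\kappa\sigma+C\Lambda/L .$$

The left side is at least $c\Lambda$. It controls $\beta-\hat\beta$ directly. It controls $P\hat\alpha_2$ by (14), since for $\phi\in\Phi$,

$$P\int(\alpha_\eta-\alpha_{\hat\eta})\phi=-P\hat\alpha_2\int\hat S(\hat\theta^Tz)\phi(z)dz .$$

The indicator function then controls $P(\alpha_1-\hat\alpha_1)$.

Hence $\Lambda\le Cn^\kappa\sigma$, which proves the claim for $\beta$. Lemma 4, applied to fresh observations, proves it for $\alpha_1$. ∎

### A.8 Proof of Theorem 4

The lower bounds follow from Step 5 of A.6.

For the upper bounds, estimate the mean and covariance from half of the curves. Both errors are $O_p(n^{-1/2})$. After aligning signs, the error in an eigenfunction is at most $2\sqrt2$ times the operator norm error of the covariance, divided by the smallest adjacent eigenvalue gap (Bosq, 2000, Lemma 4.3). Hence $|\hat\xi-\xi|=O_p(n^{-1/2})$, uniformly over curves of norm at most $M$.

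In A.2, replacing $\xi_i$ by $\hat\xi_i$ changes every criterion value by $O_p(n^{-1/2})$, because the weights are bounded. Those results are therefore unchanged.

For the other estimators, put $r=Ln^{-1/2}$. Condition on a first half for which $|\hat\xi-\xi|\le r$ uniformly, an event whose probability tends to one. In the second half, draw $\tilde\xi_i$ independently and uniformly from the ball of radius $2r$ about $\hat\xi_i$.

This ball contains the ball of radius $r$ about $\xi_i$, and lies in the ball of radius $3r$ about $\xi_i$. It follows that $(\tilde\xi_i,Z_i)$ satisfies (C1) with a larger constant. Moreover,

$$Y_i=\eta(\tilde\xi_i,Z_i)+e_i+\varepsilon_i,\qquad|e_i|\le Cr .$$

This is model (3) with the same main effects, so the preceding proofs apply. ∎
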